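# Sharp Connectivity Thresholds for Observing Networks of Agents under Undetected Crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center reads a few agents of a network and must infer the states of the others. The agents hold scalar states, have self-loops, and follow fixed linear dynamics. If up to $k\ge1$ agents fail before the dynamics start and the center knows which ones, $k+1$ disjoint paths from each agent to the outputs suffice. We determine the worst-case connectivity needed when the failures are undetected crashes, the outputs are exact, and recovery must succeed for every initial state. For crashes before the start, it is exactly $k+2$. For crashes at arbitrary times, it is exactly $\max\{k+2,2k\}$. If the dynamics must be observable without crashes, but live agents need only be tracked from the first update onward, it is exactly $\max\{k+2,\lfloor 3k/2\rfloor\}$. Almost all real weights attain these bounds. The matching counterexamples hold for all weights over every field.

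**Index Terms.** Linear network dynamics, structural observability, crash failures, rooted connectivity, lower bounds.

## I. Introduction

Consider a sensor field in which each device repeatedly combines its value with those of its neighbors, while a fusion center listens to a few devices. A device whose battery runs out sends no warning. Its contribution simply disappears from its neighbors' updates. The center may then face two explanations for the same readings, each with its own failed devices and its own field values. This paper asks how much redundancy rules out such ambiguity.

In the absence of failures, the agents follow

$$x(n+1)=Ax(n),\qquad y(n)=Cx(n),\tag{1}$$

where the nonzero entries of $A$ are confined to network links and each output reads one agent. Kruzick, Pequito, Kar, Moura, and Aguiar [1] design such networks to remain structurally observable after any $k$ agents fail. Their algorithm finds a cheapest rooted $(k+1)$-connected structure and adds a self-loop at each agent. Their guarantee assumes that the center knows the failures and that the failures precede the dynamics.

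We show how far this guarantee extends. Removing the first assumption costs exactly one unit of connectivity. Removing both costs an amount linear in $k$.

| Failures | States recovered | Worst-case connectivity |
|---|---|---|
| Known, before the start [1] | initial states of survivors | $k+1$ |
| Undetected, before the start | initial states of survivors | $k+2$ |
| Undetected, at any time | live agents at all times $n\ge1$, with (1) observable | $\max\{k+2,\lfloor3k/2\rfloor\}$ |
| Undetected, at any time | live agents at all times $n\ge0$ | $\max\{k+2,2k\}$ |

**Remark 1.** As in the definition of observability, recovery is required for every initial state. The counterexamples use particular initial states and particular networks. An individual network may succeed with less connectivity than the table lists.

The closest earlier guarantee comes from treating crashed agents as malicious. Sundaram and Hadjicostis [2] show that connectivity $2k+1$ is necessary and sufficient against $k$ malicious agents. This is the best sufficient bound we know that covers all initial states and all undetected crashes. Pasqualetti, Bicchi, and Bullo [3] obtain $k+1$ for faulty agents whose errors are not tuned to the dynamics. The error caused by a crash depends on the state, and our examples show that $k+1$ does not cover every initial state.

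Rank tests for observability under unknown switching appear in [4], [5], and we use their device of comparing two copies of a system. References [6]–[8] study detection and isolation of topology changes. Our objective is the state, which may be recoverable even when the failed set is not. The main step below differentiates a linear dependence with respect to generic weights, an idea familiar from Terracini's lemma [9].

Section II collects background, and Section III defines crashes and the recovery tasks. Section IV states and proves the main result and discusses its use in design. Section V concludes.

## II. Background Concepts

### A. Graph Theory Concepts

A **network** is a directed graph on a set $X$ of $N$ sensors, with a self-loop at every sensor, together with a set $S\subseteq X$ of **monitored** sensors. Let $\Gamma(Y)$ be the set of heads of links with tail in $Y$, so that $Y\subseteq\Gamma(Y)$. The network is **$\kappa$-connected** if

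$$|\Gamma(Y)|\ge |Y|+\kappa\quad\text{for every nonempty }Y\subseteq X\setminus S.\tag{2}$$

By Menger's theorem, this says that every unmonitored sensor has $\kappa$ paths to distinct monitored sensors, disjoint except at their start. Algorithm 1 of [1], run with robustness parameter $\kappa-1$, produces a $\kappa$-connected network.

### B. System Theory Concepts

A **realization** over a field $\mathbb F$ is a matrix $A$ with $A_{uw}=0$ unless $(w,u)$ is a link. Links may have weight zero. We take the output to be $y=x_S$, the restriction of $x$ to $S$.

We write $a_u=A_{uu}$, $e_u$ for a unit vector, and $A_{[Y,Z]}$ for a submatrix. The support of $x$ is $\operatorname{supp}x$. An equality holds **off** $Y$ if it holds in every coordinate outside $Y$.

By the Cayley–Hamilton theorem, two time-invariant linear systems with at most $N$ states each, whose outputs agree at $2N$ consecutive times, have equal outputs from then on.

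### C. Structural System Theory

The **generic realization** assigns a separate indeterminate to each link. Its entries lie in the rational function field $\mathbb K$ that these indeterminates generate over $\mathbb F$.

We use the following **specialization principle**. Let $M_1,M_2$ be matrices whose entries are polynomials in the weights, and suppose $\ker M_1\subseteq\ker M_2$ over $\mathbb K$. Equivalently, appending the rows of $M_2$ to $M_1$ does not increase the rank. The inclusion therefore holds over every extension of $\mathbb K$. Since specialization cannot increase rank, it also holds at every realization where $M_1$ keeps its generic rank.

## III. Formal Network Description

Fix $k\ge1$. A **schedule** is a map $\tau:X\to\{0,1,2,\dots\}\cup\{\infty\}$ that is finite on at most $k$ sensors. Sensor $u$ is **live** at time $n$ if $n<\tau(u)$. An **execution** is a schedule together with a trajectory satisfying

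$$x_u(n)=\begin{cases}0,&n\ge\tau(u),\\ (Ax(n-1))_u,&1\le n<\tau(u).\end{cases}\tag{3}$$

Sensors that are live at time $0$ have arbitrary initial states. A schedule is **static** if all its finite values are $0$. Static schedules give the failure model of [1].

The center knows $A$, $S$, $k$, and the output sequence, but not the schedule. A realization **recovers time $n$** if any two executions with the same output sequence agree, at time $n$, on every sensor that is then live in both. This is exactly the condition for a decoder to exist that is correct on all live sensors. For each sensor, the decoder reports its value in any consistent execution in which it is live.

We consider three tasks.

- **Static recovery:** recover time $0$ when only static schedules are allowed.
- **Tracking:** make (1) observable, and recover every time $n\ge1$ under arbitrary schedules.
- **Full recovery:** recover every time $n\ge0$ under arbitrary schedules.

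The other two tasks imply observability of (1). It is required explicitly for tracking to exclude solutions such as $A=0$, which discard the data.

## IV. Network Design Problem

For each task, we seek the least connectivity that guarantees suitable weights.

**Theorem 1 (Main Result).** *Let $k\ge1$, and set*

$$\kappa^*=\begin{cases}k+2&\text{for static recovery},\\ \max\{k+2,\lfloor3k/2\rfloor\}&\text{for tracking},\\ \max\{k+2,2k\}&\text{for full recovery}.\end{cases}$$

*The following hold for each task.*

1. *For every $\kappa^*$-connected network and every field $\mathbb F$, there is a nonzero polynomial $\Phi$ in the weights, of degree $(N+1)^{O(k)}$, such that every realization with $\Phi\ne0$ accomplishes the task.*
2. *There is a $(\kappa^*-1)$-connected network on which no realization over any field accomplishes the task, even if monitored sensors never crash.*

*Moreover, there is a $(\max\{k+2,\lfloor(3k-1)/2\rfloor\}-1)$-connected network on which no observable realization recovers any time $n\ge2$.*

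The last statement shows that excusing the center for any fixed initial period lowers the tracking threshold by at most one.

We first prove four lemmas about generic weights. We then apply them at the last time when two executions differ, and finally construct the counterexamples.

### A. Generic Weights

In this subsection the network is $\kappa$-connected, $A$ is its generic realization, and vectors have entries in $\mathbb K$.

**Lemma 1.** *Every principal submatrix of $A$ is invertible and has distinct eigenvalues. If $d\ne0$ and $d_S=0$, then $|\operatorname{supp}Ad|\ge\kappa+1$.*

**Proof.** The determinant and the discriminant of the characteristic polynomial of a principal submatrix remain nonzero when all off-diagonal weights are set to zero. This proves the first claim.

Let $|T|\le\kappa$. By (2), every $Y\subseteq X\setminus S$ satisfies $|\Gamma(Y)\setminus T|\ge|Y|$. Hall's theorem matches $X\setminus S$ into $X\setminus T$ along links. The weights are independent indeterminates, so $A_{[X\setminus T,X\setminus S]}$ has full column rank. Hence $d_S=0$ and $\operatorname{supp}Ad\subseteq T$ force $d=0$. ∎

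For $D\subseteq U\subseteq X$, define

$$\mathcal L(D,U)=\{x:\ x_D=0,\ \operatorname{supp}Ax\subseteq U\}.$$

This space has dimension $|U|-|D|$, because $A_{[X\setminus D,X\setminus D]}$ is invertible. Given also $D'\subseteq U'$, define

$$\mathcal M(D,U,D',U')=\{(x,x')\in\mathcal L(D,U)\times\mathcal L(D',U'):\ x_S=x'_S\}.$$

In the application, $U$ consists of the sensors that ever crash, and $D$ of those that have already crashed. Write

$$E=D\cup D',\qquad \mu=\min\{|D|,|D'|\}.$$

The next two lemmas bound $\mu$ from opposite sides. Their combination produces the factor $3/2$.

**Lemma 2 (One Step).** *If $\mathcal M(D,U,D',U')$ contains a pair with $x\ne x'$, then*

$$\kappa+1\le |U|+|U'|-\mu.$$

**Proof.** Call a sensor $u\notin U$ *free* if some link $(w,u)$ has $x_w\ne0$ and either $x'_w=0$ or $u\in U'$. We claim that, after possibly exchanging the primed and unprimed objects, at least $\kappa+1-|U|$ sensors are free.

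If $x$ and $x'$ have different supports, arrange that $x_w\ne0=x'_w$ for some $w$. Then $w\notin S$, so $|\Gamma(\{w\})|\ge\kappa+1$. Every sensor in $\Gamma(\{w\})\setminus U$ is free.

If the supports coincide, Lemma 1 gives at least $\kappa+1-|U|$ sensors $u\notin U$ with $(A(x-x'))_u\ne0$. At each of them $(Ax)_u=0$, so $(Ax')_u\ne0$. Thus $u\in U'$, and some link $(w,u)$ has $x'_w\ne0$. Then $x_w\ne0$ as well, so $u$ is free. This proves the claim.

Let $r=|U'|-|D'|$, and suppose for contradiction that $|U|+r\le\kappa$. Choose distinct free sensors $u_1,\dots,u_r$ with witnessing links $(w_i,u_i)$. Let $\partial_i$ be formal differentiation with respect to $A_{u_iw_i}$. Every vector $g$ satisfies

$$A\,\partial_i g=\partial_i(Ag)-g_{w_i}e_{u_i}.\tag{4}$$

Differentiation preserves zero coordinates. By (4) and the definition of a free sensor, $\partial_ix'\in\mathcal L(D',U')$. This space has dimension $r$, so there is a nontrivial relation

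$$c_0x'+\sum_{i=1}^r c_i\,\partial_ix'=0.$$

Put $d=c_0x+\sum_i c_i\,\partial_ix$. Differentiating $x_S=x'_S$ shows that $d_S=0$. By (4), $Ad$ is supported on $U\cup\{u_1,\dots,u_r\}$, which has at most $\kappa$ elements. Lemma 1 gives $d=0$.

Since $u_i\notin U$, equation (4) also gives $(Ad)_{u_i}=-c_ix_{w_i}$. Hence $c_1=\dots=c_r=0$. It follows that $c_0x=c_0x'=0$, and $x\ne x'$ forces $c_0=0$. This contradicts the choice of the relation. Therefore $\kappa+1\le|U|+r\le|U|+|U'|-\mu$. ∎

**Lemma 3 (Two Steps).** *Let $|U|,|U'|\le k\le\kappa$, let $(x,x')\in\mathcal M(D,U,D',U')$, and put $d=x-x'$. Suppose that some $h$ satisfies $h_S=0$ and $Ah=d$ off $E$. If $\operatorname{supp}d\not\subseteq E$, then*

$$\kappa+1\le k+\mu.$$

**Proof.** Abbreviate the space of pairs to $\mathcal M$, and assume $|D|\le|D'|$. By Lemma 1, a pair in $\mathcal M$ with second component zero has first component zero. Hence $\dim\mathcal M\le k-|D'|$.

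Let $\Sigma=\operatorname{supp}d\setminus E$, and define two subspaces of $\mathbb K^\Sigma$:

$$P=\{(f-f')_\Sigma:(f,f')\in\mathcal M\},$$
$$Q=\{(Ag)_\Sigma:\ g_S=0,\ \operatorname{supp}Ag\subseteq\Sigma\cup E\}.$$

Both contain the nonzero vector $d_\Sigma=(Ah)_\Sigma$. In particular, $|\Sigma\cup E|>\kappa$ by Lemma 1. By the same lemma, deleting any $\kappa$ coordinates of $\Sigma\cup E$ is injective on the vectors $Ag$ that define $Q$. Thus

$$\dim P\le k-|D'|,\qquad \dim Q\le|\Sigma|+|E|-\kappa.$$

For $u\in\Sigma$, consider the derivation $\theta_u=\sum_w A_{uw}\,\partial/\partial A_{uw}$, summed over links $(w,u)$. It satisfies

$$A\,\theta_ug=\theta_u(Ag)-(Ag)_u e_u.$$

Replacing $g$ by $\theta_ug$ therefore enlarges neither $\operatorname{supp}g$ nor $\operatorname{supp}Ag$. Consequently $(\theta_ux,\theta_ux')\in\mathcal M$, so $(\theta_ud)_\Sigma\in P$. Likewise $(A\theta_uh)_\Sigma\in Q$.

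On $\Sigma$, the difference $\theta_ud-A\theta_uh$ equals $d_ue_u$, and $d_u\ne0$. Hence $P+Q=\mathbb K^\Sigma$. Since $P\cap Q\ne0$,

$$|\Sigma|\le(k-|D'|)+(|\Sigma|+|E|-\kappa)-1.$$

The result follows from $|E|-|D'|\le|D|=\mu$. ∎

Let $A_U$ denote $A$ with the rows and columns in $U$ set to zero.

**Lemma 4 (Static Failures).** *Let $\kappa\ge k+2$ and $|U|,|U'|\le k$. If $x_U=0$, $x'_{U'}=0$, and*

$$(A_U^nx)_S=(A_{U'}^nx')_S\qquad(0\le n<2N),$$

*then $x=x'$.*

**Proof.** Work over the algebraic closure of $\mathbb K$. The operator $(x,x')\mapsto(A_Ux,A_{U'}x')$ is diagonalizable by Lemma 1. The pairs satisfying the hypotheses form an invariant subspace, which is therefore spanned by eigenvectors. It suffices to treat one eigenvector $(x,x')$, with eigenvalue $\lambda$.

Let $\ell$ be the number of links, including self-loops. The $\ell$ link entries of $A-\lambda I$, together with $\lambda$, generate a field containing $\mathbb K$. Hence some $\ell-1$ of these entries are algebraically independent over $\mathbb F$. Replace the remaining entry, say in row $v$, by a new indeterminate.

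The resulting realization $B$ has algebraically independent weights. By Section II-C, Lemma 2 applies to $B$ over any extension field. We have

$$\operatorname{supp}Bx\subseteq U\cup\{v\},\qquad\operatorname{supp}Bx'\subseteq U'\cup\{v\}.$$

If $x\ne x'$, Lemma 2 for the sets $(U,U\cup\{v\},U',U'\cup\{v\})$ gives

$$\kappa+1\le\max\{|U|,|U'|\}+2\le k+2,$$

a contradiction. ∎

### B. Sufficiency

**Proof of Theorem 1, part 1.** Set $\kappa=\kappa^*$.

*Choice of weights.* Once the sets involved are fixed, each of the following is an inclusion of kernels of polynomial matrices:

- the support assertion of Lemma 1, for a set $T$ with $|T|\le\kappa$;
- Lemmas 2 and 3 in contrapositive form, for sets with $|U|,|U'|\le k$ that violate the stated inequality;
- Lemma 4.

For each inclusion, choose a nonzero minor that certifies the generic rank of its matrix $M_1$. Choose such a minor also for every $A_{[X\setminus J,X\setminus E]}$ with $|J|\le k$ and $|E|\le2k$. Let $\Phi$ be the product.

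There are $(N+1)^{O(k)}$ factors, each of degree $O(N^2)$. Fix a realization $A$ with $\Phi\ne0$. All the listed assertions hold for it.

*The last difference.* Take two executions $x(\cdot),x'(\cdot)$ with equal outputs. Let $U,U'$ be their sets of crashing sensors. By Lemma 4, the trajectories coincide from the last crash time onward. This proves static recovery and observability of (1).

Suppose the trajectories differ, and let $m$ be the last time at which they do. Let $D,D'$ be the sensors that have crashed by time $m$. Define $E$ and $\mu$ as before, and put $J=U\cap U'$.

*Removing the common future.* The common trajectory $z(j)=x(m+1+j)$, $j\ge0$, vanishes on $E$. A sensor outside $J$ survives forever in at least one execution, so $z(j+1)=Az(j)$ off $J$. We claim that some vector $p$ satisfies

$$p_E=0,\qquad Ap=z(0)\ \text{ off }J.\tag{5}$$

The formal series $\hat z=\sum_{j\ge0}z(j)\lambda^{-j-1}$ vanishes on $E$ and satisfies $(A-\lambda I)\hat z=-z(0)$ off $J$. Thus $b=z(0)_{X\setminus J}$ lies in the column space of

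$$M(\lambda)=(A-\lambda I)_{[X\setminus J,X\setminus E]}$$

over $\mathbb F((\lambda^{-1}))$. Every sensor has a self-loop, so $A-\lambda I$ is a realization over this field. The rank of $M(\lambda)$ is therefore at most the generic rank, which $M(0)$ attains. Hence

$$\operatorname{rank}[M(0)\ \ b]\le\operatorname{rank}[M(\lambda)\ \ b]=\operatorname{rank}M(\lambda)\le\operatorname{rank}M(0).$$

This proves (5).

*Full recovery.* By (3) and (5), the pair $(x(m)-p,\ x'(m)-p)$ belongs to $\mathcal M(D,U,D',U')$. Its components differ, so Lemma 2 gives

$$\kappa+1\le2k-\mu.\tag{6}$$

This is impossible when $\kappa\ge2k$. In that case the trajectories coincide at all times.

*Tracking.* Suppose $\kappa\ge\lfloor3k/2\rfloor$. Then (6) gives $\mu\le\lceil k/2\rceil-1\le\lfloor k/2\rfloor$, so

$$|E|\le k+\mu\le\kappa.\tag{7}$$

If $m=0$, the trajectories agree at all times $n\ge1$, as required. Otherwise write $d(n)=x(n)-x'(n)$. For every $n<m$,

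$$d(n)_S=0,\qquad Ad(n)=d(n+1)\ \text{ off }E.\tag{8}$$

Apply Lemma 3 to the pair above, with $h=d(m-1)$. By (7), it forces $\operatorname{supp}d(m)\subseteq E$. Then (7), (8), and Lemma 1 give $d(m-1)=0$. Repeating this last step gives $d(n)=0$ for all $n<m$.

The executions thus differ only at time $m$, and only on sensors that have already crashed in one of them. This proves tracking. ∎

### C. Necessity

**Proof of the remaining assertions of Theorem 1.** All examples share one layout. There are $\kappa$ monitored sensors, whose only outgoing links are self-loops. There are also $\kappa+2k$ disjoint copies of a gadget. Certain gadget sensors are **exits**, and every exit links to every monitored sensor. No other link joins different parts.

Every task requires observability, so fix an observable realization over any field. Call a copy $Y$ **regular** if $A_{[Y,Y]}$ is invertible.

At least $2k$ copies are regular. Otherwise, choose a nonzero kernel vector in each of $\kappa+1$ singular copies. Their images under $A$ are supported on $S$ and are therefore dependent. Some nonzero combination $d$ of the chosen vectors then has $Ad=0$ and $d_S=0$, contradicting observability.

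Unspecified initial states below are zero. Two executions that start at zero on $S$ and always agree on the exits have equal outputs.

*Example 1: connectivity $k+1$.* Let $\kappa=k+1$. The gadget has sensors $v,u$ and exits $u',w_1,\dots,w_k$. Besides self-loops, its links are

$$v\to u,\qquad u\to u',\qquad v\to w_i,\qquad u\to w_i\quad(1\le i\le k).$$

Both $v$ and $u$ have disjoint paths to all $k+1$ exits, so the network is $\kappa$-connected. Choose a regular copy. Its matrix is triangular, so all its self-loop weights are nonzero.

Suppose one of the $k+1$ links leaving $v$ or $u$ has weight zero. Crash the other $k$ out-neighbors of its tail at time $0$, and start the tail at $1$. Its state stays nonzero forever while all outputs vanish. Comparison with the zero trajectory shows that no time is recovered.

Otherwise $\alpha=A_{w_1v}$, $\beta=A_{w_1u}$, and $\gamma=A_{uv}$ are nonzero. Consider two static executions.

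- The first crashes $u,w_2,\dots,w_k$ and starts with $x_v(0)=a_v-a_u+\beta\gamma/\alpha$.
- The second crashes $u',w_2,\dots,w_k$ and starts with $x'_v(0)=a_v-a_u$ and $x'_u(0)=\gamma$.

In the second execution, $(x'_v(n),x'_u(n))=a_v^n(a_v-a_u,\gamma)$. In both, sensor $w_1$ receives $(\alpha(a_v-a_u)+\beta\gamma)a_v^n$ from $v$ and $u$ at step $n$. All other exits stay at zero. The outputs therefore agree, but

$$x_v(n)-x'_v(n)=\beta\gamma a_v^n/\alpha\ne0\qquad(n\ge0).$$

So no time is recovered, and every task requires connectivity at least $k+2$.

*The clique gadget.* The remaining examples use an integer $g\ge1$ and $\kappa=k+g-1$. The gadget contains a complete directed graph $H$ on $k$ sensors. Each $u\in H$ also links to its own set $Z_u$ of $g$ exits.

A sensor $u\in H$ reaches $g$ exits directly and one further exit through each other member of $H$. These $\kappa$ paths are disjoint and extend to distinct monitored sensors. Thus the network is $\kappa$-connected.

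*Example 2: the initial state.* Take $g=k$, so $\kappa=2k-1$. Let $Y$ be the union of $2k$ regular copies, and put $B=A_{[Y,Y]}$. Let $T$ contain one clique sensor from each of these copies. Split $T$ into sets $U,U'$ of size $k$.

The vectors $d\in\mathbb F^Y$ with $\operatorname{supp}Bd\subseteq T$ form a space of dimension $2k$. Since $|S|=2k-1$, some nonzero such $d$ has $A_{[S,Y]}d=0$. Write $Bd=b-b'$, with $b$ supported on $U$ and $b'$ on $U'$.

Start one execution at $B^{-1}b$ and crash $U$ at time $1$. Start the other at $B^{-1}b'$ and crash $U'$ at time $1$. Both initial outputs are zero. At time $1$, both states vanish off $S$ and agree on $S$. Hence all outputs agree, although the initial states differ by $d$.

This difference affects a sensor that never crashes. Indeed, suppose $\operatorname{supp}d\subseteq T$, and choose $u$ with $d_u\ne0$. Every other sensor $w$ in its copy has $0=(Bd)_w=A_{wu}d_u$. Then $u$ influences no other sensor, contradicting observability. So full recovery requires connectivity at least $2k$.

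*Example 3: a later state.* Fix $n\ge1$. Take $g=\lfloor k/2\rfloor$ if $n=1$, and $g=\lfloor(k-1)/2\rfloor$ if $n\ge2$. We may assume $g\ge1$, since otherwise Example 1 gives the required bound.

Choose a regular copy $Y$. Its matrix is block triangular, so $A_{[H,H]}$ is invertible and every exit has a nonzero self-loop weight.

If $A_{[H,H]}$ is diagonal, choose $u\in H$, crash $Z_u$ at time $0$, and start $u$ at $1$. Its state stays nonzero while the outputs vanish, so time $n$ is not recovered.

Otherwise choose distinct $u,v\in H$ with $\gamma=A_{vu}\ne0$. Define $c\in\mathbb F^Y$ by

$$c_u=1,\qquad c_w=-\frac{A_{wu}}{a_w}\ \ (w\in Z_u),\qquad c_w=-\frac{A_{wv}\gamma}{a_w^2}\ \ (w\in Z_v),$$

with all other entries zero. Use the following schedules.

| Crash time | First execution | Second execution |
|---|---|---|
| $n-1$ | $u$, only if $n\ge2$ | none |
| $n$ | $Z_u$ | $H\setminus\{v\}$ |
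| $n+1$ | $Z_v$ | $v$ |

Each has at most $k$ crashes. If $n=1$, start with $x(0)=c-e_u$ and $x'(0)=c$. If $n\ge2$, start both executions at $A_{[Y,Y]}^{-(n-1)}c$. Their restrictions to $Y$ evolve as follows.

- They agree before time $n-1$. At time $n-1$ they equal $c-e_u$ and $c$, respectively.
- At time $n$, both vanish on $Z_u$, the first by crashes and the second by cancellation. Both have value $a_wc_w$ at each $w\in Z_v$. All other entries are zero, except that $x'_v(n)=\gamma$.
- At time $n+1$, both vanish on all of $Y$. On $Z_v$, this holds by crashes in the first execution and by $a_w^2c_w+A_{wv}\gamma=0$ in the second.

The exits always agree, so the outputs do too. Yet $v$ is live at time $n$ in both executions, with $x_v(n)=0\ne x'_v(n)$.

For $n=1$, the network is $(\lfloor3k/2\rfloor-1)$-connected, which completes part 2. For $n\ge2$, it is $(\lfloor(3k-1)/2\rfloor-1)$-connected and does not depend on $n$. Together with Example 1, this proves the last assertion. ∎

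**Remark 2 (Use in Design).** Algorithm 1 of [1], run with parameter $\kappa^*-1$ on a feasible input, gives a network for the corresponding task in polynomial time. No smaller parameter works on all inputs.

To see this, give each monitored sensor in a counterexample $\kappa$ links to distinct backbone nodes, each joined to the center. This input is feasible for every parameter up to $\kappa-1$. Any design selected from it fails, because the proof allows zero weights. We do not claim that the design with parameter $\kappa^*-1$ is the cheapest one that accomplishes the task.

**Remark 3 (Finite Delay).** Whenever time $n$ is recovered, the outputs through time $n+2N(2k+1)$ suffice.

Suppose two executions have equal outputs that long. Among the $2k+1$ blocks of $2N$ times following $n$, one contains no crash time of either execution. Cancel all crashes after that block. By Section II-B, the modified executions have equal outputs forever. Their states and live sensors at time $n$ are unchanged.

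**Remark 4 (Instantiations).** Almost all real weights satisfy $\Phi\ne0$. Over a field with $q$ elements, independent uniform weights do so with probability at least $1-(N+1)^{O(k)}/q$, by the Schwartz–Zippel lemma [10]. One choice of weights covers all schedules, however late their crashes occur.

## V. Conclusions

For scalar, time-invariant linear dynamics with self-loops, the $(k+1)$-connectivity guarantee of [1] does not extend to undetected crashes. The exact worst-case replacements are $k+2$ for static recovery, $\max\{k+2,\lfloor3k/2\rfloor\}$ for tracking, and $\max\{k+2,2k\}$ for full recovery. Recovering initial measurements under crashes at unknown times thus needs at most one path fewer than recovering them under malicious behavior.

Three questions remain open. For even $k\ge6$, our bounds for tracking from a fixed time $n\ge2$ differ by one. In Example 3 the ambiguous sensor later crashes in one execution, so tracking only sensors that survive forever may need less connectivity. Finally, the complexity of finding a cheapest network for each task is not settled here.
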